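# SHARP LIMIT THEOREMS FOR WEIGHTED AND FUNCTION-INDEXED EMPIRICAL PROCESSES OF ASSOCIATED SEQUENCES AND THEIR STATIONARY BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider stationary associated sequences with a continuous distribution function $F$ and $\mathrm{Cov}(F(X_0),F(X_k))=O(k^{-b})$, and put $\gamma=\min\{(b-1)/(2b),(b-2)/b\}$. We determine the weights, moments and smoothness that guarantee a Gaussian limit for all such sequences. For $b>2$, convergence of the uniform empirical process divided by $(t(1-t))^\nu$ is guaranteed if and only if $\nu<\gamma$. In the same range, a finite moment of order $\mu$ guarantees Gaussian limits for the sample mean and, for lifetimes, the mean residual life process if and only if $\mu>1/\gamma$. For $b>1$ and functions of $F(X_i)$ with smoothness $s\in(0,1)$ in $L^q$, $q>1$, the central limit theorem is guaranteed if and only if $s>\max\{1/b,1/q-\gamma\}$. Its uniform version over the unit ball is guaranteed if and only if $s>\max\{1/2,3/(2b),1/q,1/q-\gamma\}$. In each positive case the stationary bootstrap with mean block length $1/p$ is consistent in probability whenever $p\to0$ and $np\to\infty$.

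## 1. Introduction, notations and assumptions

Let $\{X_i,i\in\mathbb Z\}$ be strictly stationary with a continuous distribution function $F$, so that the variables $U_i=F(X_i)$ are uniform on $[0,1]$. For an integrable function $f$ on $[0,1]$, put
$$G_nf:=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(U_i)-\int_0^1f\Big),\qquad \alpha_n(t):=G_n\mathbb I_{[0,t]},\qquad \theta_k:=\mathrm{Cov}(U_0,U_k).$$
The sequence is *associated* [6] if any two bounded coordinatewise nondecreasing functions of finitely many of its terms are nonnegatively correlated. Under association, $\sum\theta_k<\infty$ implies the asymptotic normality of $G_nf$ for Lipschitz $f$, by the method of Newman [14]. The statistics of reliability theory, however, involve discontinuous and unbounded functions of $U_i$, and usually a whole class of them.

Suppose that $\theta_k=O(k^{-b})$. Weak convergence of $\alpha_n$ was proved by Yu [21] for $b>15/2$, by Shao and Yu [20] for $b>(3+\sqrt{33})/2$, and by Louhichi [12] for $b>4$. Demichev found an optimal covariance estimate for indicators [3], and reached $b>(5+\sqrt{17})/4$ under an additional regression dependence assumption [4]. Convergence in integral norms is treated in [13, 15], and [19] passes from $\alpha_n$ to classes of bounded variation. In their range of $b$, Shao and Yu [20] also allowed the weights
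$$w_\nu(t):=(t(1-t))^\nu$$
with $\nu<(1-3/b)/2$. They applied this to the mean residual life process, where it corresponds to moments of order greater than $2b/(b-3)$.

As for resampling, Peligrad [16] studied the moving-block bootstrap of the empirical process. Hwang [10] considered the stationary bootstrap of Politis and Romano [18], and proposed applying it to weighted empirical processes and to mean residual life. Both assume summability of the cube roots of the covariances, which for power decay means $b>3$. The exact range of admissible weights and lifetime distributions is not determined in [10] or [20].

This paper determines that range, and answers the corresponding question for nonmonotone functions and for smoothness classes. The answers involve the exponent
$$\gamma:=\min\Big\{\frac{b-1}{2b},\frac{b-2}{b}\Big\}=\begin{cases}1-2/b,&1<b\le3,\\ (1-1/b)/2,&b\ge3.\end{cases}$$
For $b>2$ the critical weight exponent is $\gamma$ and the critical moment is $1/\gamma$. At $b=5$, for example, the moment threshold falls from $5$ to $5/2$.

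The value $b=3$ separates two regimes. For $b\ge3$ the critical moment is the same as for strong mixing coefficients of order $k^{-b}$ [5], and the smoothness threshold for uniform convergence is the same as for independent data [7]. The worst sequences then have rare shocks that move all observations in a period. For $b<3$ the worst sequences have frequent shocks that move only the observations lying in a short interval.

We recall the stationary bootstrap. Arrange $X_1,\dots,X_n$ on a circle. Draw blocks of consecutive observations with uniform starting points and geometric lengths of mean $1/p$, all independent of each other and of the data. Concatenate the blocks and retain the first $n$ terms $X_1^*,\dots,X_n^*$. With $U_i^*=F(X_i^*)$, put
$$G_n^*f:=\frac1{\sqrt n}\sum_{i=1}^n\big(f(U_i^*)-f(U_i)\big),\qquad\alpha_n^*(t):=G_n^*\mathbb I_{[0,t]}.$$
Expectation given the data is denoted by $E^*$, while $E$ and $\|Y\|_2=(EY^2)^{1/2}$ refer to all the randomness. For random elements of $\mathbb R^d$ or of a space $\ell^\infty(\mathcal T)$, we write
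$$(Z_n,Z_n^*)\Rightarrow Z$$
if $Z$ is tight, $Z_n$ converges weakly to $Z$, and $\sup_H|E^*H(Z_n^*)-EH(Z)|\to0$ in outer probability. Here $H$ ranges over the 1-Lipschitz functions bounded by 1.

Our assumptions are as follows.

**(A1):** $\{X_i\}$ is strictly stationary and associated, $F$ is continuous, and $\theta_k=O(k^{-b})$ for a given $b>1$.

**(A2):** $p=p_n\to0$ and $np\to\infty$.

Section 2 states the main results and the lemmas behind them. Section 3 gives applications, Section 4 contains the proofs, and Section 5 lists the known inequalities that are used.

## 2. Main results

The first theorem identifies the admissible weights.

**Theorem 2.1.** *Let $b>2$ and $\nu\ge0$.*

(a) *If $\nu<\gamma$, then under* (A1) *and* (A2),
$$(\alpha_n/w_\nu,\ \alpha_n^*/w_\nu)\Rightarrow G/w_\nu\quad\text{in }\ell^\infty(0,1).$$
*Here $G$ is a centered Gaussian process with continuous paths and covariance $\sum_{k\in\mathbb Z}\mathrm{Cov}(\mathbb I(U_0\le s),\mathbb I(U_k\le t))$.*

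(b) *If $\nu\ge\gamma$, there is a sequence satisfying* (A1) *for which $\alpha_n/w_\nu$ has no tight weak limit.*

The next two theorems cover all $b>1$. Smoothness is measured by
$$\|f\|_{s,q}:=\|f\|_{L^q}+\sup_{0<h<1}h^{-s}\|f(\cdot+h)-f\|_{L^q[0,1-h]}.$$
For $s<1$ this is the norm of the Besov space $B^s_{q,\infty}$, and for $q=\infty$ it is the Hölder norm.

**Theorem 2.2.** *Let $b>1$, $0<s<1$ and $1\le q\le\infty$.*

(a) *Suppose that $s>\max\{1/b,\,1/q-\gamma\}$ and $\|f\|_{s,q}<\infty$. Under* (A1) *and* (A2), *$\sup_n\|G_nf\|_2\le C\|f\|_{s,q}$, the limit $\sigma^2(f)=\lim\mathrm{Var}(G_nf)$ exists, and $(G_nf,G_n^*f)\Rightarrow N(0,\sigma^2(f))$.*

(b) *For every other $s$ there are a sequence satisfying* (A1) *and a function with $\|f\|_{s,q}<\infty$ such that $\{G_nf\}$ is not tight.*

**Theorem 2.3.** *Let $b>1$, $0<s\le1$ and $1<q\le\infty$. Let $\mathcal F$ be the class of continuous functions with $\|f\|_{s,q}\le1$.*

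(a) *If*
$$s>\max\Big\{\frac12,\ \frac3{2b},\ \frac1q,\ \frac1q-\gamma\Big\},$$
*then under* (A1) *and* (A2), *$(G_n,G_n^*)\Rightarrow Z$ in $\ell^\infty(\mathcal F)$ for a centered Gaussian process $Z$.*

(b) *For every other $s$ there is a sequence satisfying* (A1) *for which $G_n$ has no tight weak limit in $\ell^\infty(\mathcal F)$.*

The positive assertions follow from Lemmas 2.4–2.8, in which (A1) is assumed. For $t\ge0$ write $\tau_t(Y):=E[Y^2\mathbb I(|Y|>t)]$. Then
$$\tau_t(Y+Z)\le4\tau_{t/2}(Y)+4\tau_{t/2}(Z).\tag{1}$$

**Lemma 2.4.** *Let $g_k$ be finitely many Lipschitz functions with $\sum_k|g_k'|\le\lambda$ a.e. Cut $\{1,\dots,n\}$ into consecutive blocks $B_l$ of length $m\le n$, the last possibly shorter. For each $k$, let $\tilde Y_{kl}$, $l\ge1$, be independent, with $\tilde Y_{kl}$ distributed as $\sum_{i\in B_l}g_k(U_i)$. Then for $t\ge0$,*
$$\sum_k\tau_t\Big(\sum_{i=1}^ng_k(U_i)\Big)\le4\sum_k\Big[\tau_{t/4}\Big(\sum_{l\text{ odd}}\tilde Y_{kl}\Big)+\tau_{t/4}\Big(\sum_{l\text{ even}}\tilde Y_{kl}\Big)\Big]+C\lambda^2nm^{1-b}.$$

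The key estimate bounds the clustering of observations in small sets. Let $H_n(A):=\#\{1\le i\le n:U_i\in A\}$. Let $|A|$ be the Lebesgue measure of $A$, and $A^\delta$ its closed $\delta$-neighborhood in $[0,1]$. We use two systems of families $\mathcal A_\delta$, $\delta>0$:

(I) $\mathcal A_\delta=\{\Gamma^\delta\}$, where $\Gamma\subset[0,1]$ is a fixed set of $N$ points;

(II) $\mathcal A_\delta=\{[(k-1)\delta,(k+1)\delta]\cap[0,1]:0\le k\le\lceil1/\delta\rceil\}$, in which case we set $N=1$.

**Lemma 2.5.** *For every integer $J\ge1$ there are $C$ and $\Lambda_0$, not depending on the system, with the following property. For all integers $\Lambda\ge\Lambda_0$ and $n\le\Lambda^J$, all $\delta>0$ and all $a\ge\max\{1,nN\delta\}$,*
$$\sum_{A\in\mathcal A_\delta}\tau_{\Lambda a}(H_n(A))\le C\Lambda^b\,n\,(N/a)^2\,(n^{3-b}+a^{3-b}).$$

A number $\varepsilon$ is called dyadic if $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. For dyadic $\varepsilon$, let $\psi_\varepsilon$ be the vector of the hat functions
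$$\psi_{\varepsilon,k}(u):=(1-|u/\varepsilon-k|)_+,\qquad0\le k\le1/\varepsilon.$$
The $\ell^r$ norm of a vector is denoted by $|\cdot|_r$.

**Lemma 2.6.** *For every $\eta>0$ the following bounds hold, with constants independent of $n$ and of the dyadic number $\varepsilon$.*

(a) *If $f$ is a sum of $N$ distinct hats $\psi_{\varepsilon,k}$ with arbitrary signs, then $\|G_nf\|_2\le C\varepsilon^{-1/b-\eta}(N\varepsilon)^{\gamma+1/b}$.*

(b) *If $b>2$ and $\varepsilon_n:=n^{-1/(2-2\gamma)}$, then $\big\||G_n\psi_\varepsilon|_\infty\big\|_2\le C\max\{\varepsilon,\varepsilon_n\}^{\gamma-\eta}$.*

(c) *If $b\le3$, $1<q\le2$ and $1/q+1/r=1$, then $\big\||G_n\psi_\varepsilon|_r\big\|_2\le C\varepsilon^{-\eta}\max\{1,\varepsilon^\gamma,\varepsilon^{1/q-3/(2b)}\}$.*

**Lemma 2.7.** (a) *For a vector $g$ of $d$ square integrable functions, any $p$, and $2\le r<\infty$,*
$$E|G_n^*g|_r^2\le C_r\max_{\ell\le n}E|G_\ell g|_r^2.$$
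*For $r=\infty$ this holds with $C\log(2d)$ in place of $C_r$.*

(b) *Under* (A2), *for every finite vector $g$ of Lipschitz functions, $(G_ng,G_n^*g)\Rightarrow Gg$. Here $Gg$ is centered Gaussian with covariance $\lim\mathrm{Cov}(G_ng)$.*

(c) *Assume* (A2). *Suppose that for each $\zeta>0$ there are a vector $g$ as in* (b) *and a linear map $\Pi$ into $\ell^\infty(\mathcal T)$ such that*
$$\limsup_n\big(E\|Z_n-\Pi G_ng\|_\infty+E\|Z_n^*-\Pi G_n^*g\|_\infty\big)\le\zeta.$$
*Then $(Z_n,Z_n^*)\Rightarrow Z$, where $Z$ is the centered Gaussian $L^1$-limit of $\Pi Gg$ as $\zeta\to0$.*

**Lemma 2.8.** *Let $b>2$ and $0<\gamma'<\gamma$, and put $\rho_{\varepsilon,t}:=\sum_{k\le t/\varepsilon}\psi_{\varepsilon,k}$.*

(a) *For all $n$ and all dyadic $\varepsilon$, $E\sup_{t<\varepsilon}\big(\alpha_n(t)^2+\alpha_n^*(t)^2\big)\le C\varepsilon^{2\gamma'}$.*

(b) *We have*
$$\lim_{\varepsilon\to0}\limsup_nE\sup_{t<1}\big(|\alpha_n(t)-G_n\rho_{\varepsilon,t}|^2+|\alpha_n^*(t)-G_n^*\rho_{\varepsilon,t}|^2\big)=0.$$

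Lemma 2.4 develops the characteristic function argument of [14]. Lemma 2.5 combines it with a Fuk–Nagaev type truncation, repeatedly shortening the blocks while widening the sets. Its two terms produce the two regimes in Lemma 2.6. Lemma 2.7 carries these bounds over to the bootstrap, and Lemma 2.8 uses chaining with Lipschitz functions, as in [2]. The counterexamples superpose dependence on widely separated time scales; for an earlier counterexample to a central limit theorem under association, see [9].

*Remark 2.9.* Our bootstrap statements hold in probability, and we make no almost sure claim. The almost sure theorem in [10] is derived from Lemma 5.1 there, which asserts that $pL\to1$ in probability for the geometric length $L$. Since $pL$ in fact converges in law to an exponential variable, we do not use the results of [10].

## 3. Applications

Throughout this section $b>2$, and the critical moment is
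$$1/\gamma=\max\Big\{\frac{2b}{b-1},\frac b{b-2}\Big\}.$$

### 3.1. Stationary bootstrap sample means

Let $\bar X_n$ and $\bar X_n^*$ be the means of the data and of the bootstrap sample.

**Theorem 3.1.** (a) *Assume* (A1) *with $b>2$,* (A2), *and $E|X_0|^\mu<\infty$ for some $\mu>1/\gamma$. Then, for some $\sigma^2<\infty$,*
$$\big(\sqrt n(\bar X_n-EX_0),\ \sqrt n(\bar X_n^*-\bar X_n)\big)\Rightarrow N(0,\sigma^2).$$

(b) *For every $b>2$ there is a nonnegative sequence satisfying* (A1), *with $EX_0^{1/\gamma}<\infty$, for which $\sqrt n(\bar X_n-EX_0)$ is not tight.*

### 3.2. Stationary bootstrap mean residual life processes

Let $X_0\ge0$ and $T_F:=\inf\{x:F(x)=1\}\le\infty$. The mean residual life function is
$$M_F(x):=\frac1{1-F(x)}\int_x^\infty(1-F(y))\,dy,$$
with the value 0 when $F(x)=1$. Define $M_n$ and $M_n^*$ in the same way from the empirical distribution functions $F_n$ and $F_n^*$ of the two samples. We use the normalization behind the confidence bands of Hall and Wellner [8], which permits a statement on the whole range of ages:
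$$Z_n:=\sqrt n(1-F_n)(M_n-M_F),\qquad Z_n^*:=\sqrt n(1-F_n^*)(M_n^*-M_n).$$

**Theorem 3.2.** *Assume* (A1) *with $b>2$,* (A2), *$X_0\ge0$, and $EX_0^\mu<\infty$ for some $\mu>1/\gamma$. Then $(Z_n,Z_n^*)\Rightarrow Z$ in $\ell^\infty[0,T_F)$, where*
$$Z(x):=M_F(x)G(F(x))-\int_x^\infty G(F(y))\,dy.$$
*For every $b>2$ the conclusion can fail when $\mu=1/\gamma$, even at the single age $x=0$.*

Dividing by $1-F_n$ and $1-F_n^*$ gives the limit $Z/(1-F)$ on each $[0,T]$, $T<T_F$, for the processes $\sqrt n(M_n-M_F)$ and $\sqrt n(M_n^*-M_n)$ considered in [10, 20].

## 4. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. The variables $e_1,e_2,\dots$ are independent random signs, independent of everything else.

*Proof of Lemma 2.4.* Let $I,I'$ be disjoint finite sets of indices and let $\varphi,\tilde\varphi$ be real 1-Lipschitz functions. Put $\xi_k=\varphi(\sum_{i\in I}g_k(U_i))$ and $\tilde\xi_k=\tilde\varphi(\sum_{i\in I'}g_k(U_i))$, and let $s_k$ be the sign of their covariance. Any signed sum of the $\xi_k$, or of the $\tilde\xi_k$, is $\lambda$-Lipschitz in each $U_i$. Averaging over the signs $e_k$ and using Lemma 5.1 gives
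$$\sum_k|\mathrm{Cov}(\xi_k,\tilde\xi_k)|=E_e\,\mathrm{Cov}\Big(\sum_ke_k\xi_k,\sum_ke_ks_k\tilde\xi_k\Big)\le\lambda^2\sum_{i\in I,\,j\in I'}\theta_{|i-j|}.\tag{2}$$

Fix a parity. Let $S_k$ be the sum of $g_k(U_i)$ over the blocks of that parity, and $\tilde S_k$ the corresponding sum of the $\tilde Y_{kl}$. These blocks are more than $m$ apart, and $\sum_{j>m}\theta_j\le Cm^{1-b}$. Detach the blocks one at a time, applying (2) to the identity function and to sines and cosines. With $D=\lambda^2nm^{1-b}$, we obtain
$$\sum_k|ES_k^2-E\tilde S_k^2|\le CD,\qquad\sum_k|Ee^{ivS_k}-Ee^{iv\tilde S_k}|\le Cv^2D\quad(v\in\mathbb R).\tag{3}$$
The first bound settles the case $t=0$.

For $t>0$, choose a smooth $\chi$ with $\mathbb I_{[-1,1]}\le\chi\le\mathbb I_{[-2,2]}$. Write $x^2\chi(x)=\int e^{ivx}h(v)\,dv$, where $h$ is a Schwartz function. The function
$$x^2(1-\chi(x/t))=x^2-t^2\int e^{ivx/t}h(v)\,dv$$
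lies between $x^2\mathbb I(|x|>2t)$ and $x^2\mathbb I(|x|>t)$. Hence (3) yields $\sum_k\tau_{2t}(S_k)\le\sum_k\tau_t(\tilde S_k)+CD$, with $C$ independent of $t$. Combine the two parities by (1). $\square$

*Proof of Lemma 2.5.* In both systems $|A^\delta|\le4N\delta$ for $A\in\mathcal A_\delta$, and a point belongs to at most five of these sets $A^\delta$. If $\delta'\ge4\delta$, each $A^\delta$ is contained in some $A'\in\mathcal A_{\delta'}$. The counts of the sets assigned to a given $A'$ are each at most $H_m(A')$, and their sum is at most $5H_m(A')$. Therefore
$$\sum_{A\in\mathcal A_\delta}\tau_t(H_m(A^\delta))\le5\sum_{A'\in\mathcal A_{\delta'}}\tau_t(H_m(A')),\qquad\delta'\ge4\delta.\tag{4}$$

Put $d=2J(b+2)$. For $0\le j\le J$ define
$$m_j=\lceil n/\Lambda^j\rceil,\quad\delta_j=\frac{4a}{Nm_j},\quad t_j=\frac{\Lambda a}{(8d)^j},\quad R_j=\frac1{m_j}\sum_{A\in\mathcal A_{\delta_j}}\tau_{t_j}(H_{m_j}(A)).$$
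Choose $\Lambda_0\ge64$ so large that $t_J\ge a\sqrt\Lambda$. By (4), the sum to be estimated is at most $5nR_0$. Also $R_j=0$ if $m_j\le t_j$, and in particular $R_J=0$.

Suppose that $m_j>t_j$. Then $a<m_j\le n$ and $m_j/\Lambda\le m_{j+1}\le m_j/4$, so $\delta_{j+1}\ge4\delta_j$. Apply Lemma 2.4, with sample size $m_j$, block length $m_{j+1}$ and $t=t_j$, to the functions
$$g_A=(1-\mathrm{dist}(\cdot,A)/\delta_j)_+,\qquad A\in\mathcal A_{\delta_j}.$$
They satisfy $\mathbb I_A\le g_A\le\mathbb I_{A^{\delta_j}}$, and we may take $\lambda=5/\delta_j$. The error term of Lemma 2.4 contributes at most $C\Lambda^b(N/a)^2m_j^{3-b}$ to $R_j$.

For a fixed parity write $\sum_l\tilde Y_{Al}=W_A+Z_A$, where $W_A$ collects the terms not exceeding $t_{j+1}$. All terms are nonnegative, and $E(W_A+Z_A)\le16a$. By (1) it suffices to bound $\tau_{t_j/8}(W_A)$ and $EZ_A^2$.

Since $t_j/8=dt_{j+1}$, Lemma 5.2(a) gives
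$$\tau_{t_j/8}(W_A)\le m_j^2(128ea/t_j)^d\le Cm_j^2\Lambda^{-d/2}\le Cm_j^{-b}.$$
There are at most $3m_j$ sets $A$. As $a<m_j$, these terms contribute at most $C(N/a)^2m_j^{3-b}$ to $R_j$.

Next put $s_A=\sum_l\tau_{t_{j+1}}(\tilde Y_{Al})$. We have $EZ_A\le16a$ and $EZ_A\le s_A/a$, so
$$EZ_A^2\le s_A+(EZ_A)^2\le17s_A.$$
There are at most $2m_j/m_{j+1}$ blocks, so stationarity and (4) give $\sum_As_A\le10m_jR_{j+1}$. Thus
$$R_j\le CR_{j+1}+C\Lambda^b(N/a)^2m_j^{3-b}.$$
Here $m_j^{3-b}\le n^{3-b}+a^{3-b}$. At most $J$ iterations complete the proof. $\square$

*Proof of Lemma 2.6.* Take $J=\lceil4/\eta\rceil$ and $\Lambda=\lceil\max\{\Lambda_0,\varepsilon^{-\eta}\}\rceil$. Write $u\lesssim v$ if $u\le C\Lambda^cv$, where the exponent $c$ does not depend on $\eta$. Since $\eta$ is arbitrary, such factors are harmless.

*Step 1: second moments.* Let $(f_A)_{A\in\mathcal A_\varepsilon}$ be either the single function in (a), with system (I) formed from its nodes, or the family of all hats, with system (II). In both cases $|f_A|\le\mathbb I_A$ and $\sum|f_A'|\le2/\varepsilon$. Consider real parameters satisfying
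$$1\le m\le\varepsilon^{-4},\qquad\delta\ge\varepsilon,\qquad a:=mN\delta\ge1,\tag{5}$$
and put $\Delta=\delta^{-2}m^{1-b}(1+(N\delta)^{3-b})$. Lemma 2.5 gives
$$\sum_A\tau_{\Lambda a}(H_\ell(A))\lesssim\ell\Delta\qquad(\ell\le m).\tag{6}$$
Indeed, the left side vanishes unless $a<\ell\le m$, and then $\ell^{3-b}\le m^{3-b}+a^{3-b}$. Now
$$\ell E(G_\ell f_A)^2\le EH_\ell(A)^2\le\Lambda a\ell|A|+\tau_{\Lambda a}(H_\ell(A)).$$
It follows that
$$\sum_AE(G_nf_A)^2\lesssim a\sum_A|A|+\Delta\qquad\text{if }n\le m\text{ or }\delta=\varepsilon.\tag{7}$$
For $n\le m$ this is immediate. For $n>m$ and $\delta=\varepsilon$, apply Lemma 2.4 to the centered functions, with $t=0$ and block length $\lfloor m\rfloor$.

*Step 2: proof of* (a). Splitting $f$ in two if necessary, assume that $z:=N\varepsilon\le1$. Let $\beta=\min\{1/b,1-2/b\}$, and choose
$$\delta=\varepsilon,\qquad a=\varepsilon^{-2/b}z^\beta,\qquad m=a/z.$$
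Since $\varepsilon\le z\le1$ and $-1<\beta\le1/b$, (5) holds. Moreover $\varepsilon^{-2}m^{-b}=z^{\max\{b-1,2\}}$, so $\Delta\le2mz^2=2az$. By (7), $E(G_nf)^2\lesssim\varepsilon^{-2/b}z^{1+\beta}$. This proves (a), because $(1+\beta)/2=\gamma+1/b$.

*Step 3: tails.* From now on use system (II), and write $y=(y_k)=G_n\psi_\varepsilon$ and $x=\delta\sqrt m$. Assume (5), $m\le n$, and either $m=n$ or $\delta=\varepsilon$. We claim that
$$\sum_k\tau_{\Lambda^2x}(y_k)\lesssim\Delta.\tag{8}$$
If $m=n$, then $x\sqrt n=a$ and $\sqrt n|y_k|\le\max\{H_n(A),a\}$, where $A$ is the support of the hat. So (8) follows from (6).

If $\delta=\varepsilon$, apply Lemma 2.4 to the centered hats, with block length $\lfloor m\rfloor$ and $t=\Lambda^2x\sqrt n$. Its error is at most $Cn\Delta$. For a fixed parity, separate the uncentered independent block sums that are at most $\Lambda a$ from those that exceed it. Call the two totals, after centering, $W_k$ and $Z_k$. By (6), $\sum_kEZ_k^2\lesssim n\Delta$.

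The summands of $W_k$ are bounded by $\Lambda a\le\Lambda x\sqrt n$, and $EW_k^2\le\Lambda an\varepsilon=\Lambda nx^2$. Lemma 5.2(b) with $d=Jb+4$ gives
$$\tau_{t/8}(W_k)\le(t/8)^{2-d}E|W_k|^d\le Cnx^2\Lambda^{-Jb}.$$
There are at most $2/\varepsilon$ hats, and $x^2/\varepsilon\le m^b\Delta\le\Lambda^{Jb}\Delta$. Together with (1), this proves (8).

*Step 4: proof of* (b). If $\varepsilon\ge\varepsilon_n$, take $\delta=\varepsilon$ and $m=\varepsilon^{2\gamma-2}\le n$. Then (5) holds and $x=\varepsilon^\gamma$. Since $b(2-2\gamma)=\max\{4,b+1\}$,
$$\Delta=x^2m^{-b}(\varepsilon^{-4}+\varepsilon^{-1-b})\le2x^2.$$
Thus (8) gives $E|y|_\infty^2\lesssim\varepsilon^{2\gamma}$.

For $\varepsilon<\varepsilon_n$ we use the first of the following elementary bounds, valid when $|f|\le\Psi$:
$$|G_nf|\le|G_n\Psi|+2\sqrt n\int\Psi,\qquad|G_n^*f|\le|G_n^*\Psi|+2|G_n\Psi|+2\sqrt n\int\Psi.\tag{9}$$
Let $h$ be the smallest dyadic number not less than $\varepsilon_n$. Each $\psi_{\varepsilon,k}$ is bounded by a sum of at most three hats of level $h$, and $\sqrt nh\le2\varepsilon_n^\gamma$. Hence (b) follows from the case already proved.

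*Step 5: proof of* (c). Denote the maximum in (c) by $B$. For $x>0$ choose
$$\delta=\max\{\varepsilon,x/\sqrt n\},\qquad m=x^2/\delta^2=\min\{x^2/\varepsilon^2,n\}.$$
Both are nondecreasing in $x$. The quantities $m^b\delta^3$ and $m^b\delta^4$ increase continuously from 0 to $\infty$. Let $x_1$ and $x_2$ be the respective points at which they equal 1.

At $x_1$ we have $m\ge1$, because $m=n$ or $\delta=\varepsilon\le1$. At this point, therefore, $\delta=m^{-b/3}\le1$ and $a=m^{1-b/3}\ge1$. It follows that $x_1\le x_2$, and that on $[x_1,x_2]$ condition (5) holds, $\delta\le1$, and
$$R:=m^{-b}\delta^{-4}\in[1,1/\delta].$$
On this interval $\Delta\le2x^2R$ and $x=\delta^\gamma R^{-1/(2b)}$. Checking the two endpoints of the range of $R$, we find
$$xR^{1/r}\le\max\{\delta^\gamma,\delta^{1/q-3/(2b)}\}\le B.$$
Hence $x^{r-2}\Delta\le2B^r$ on $[x_1,x_2]$. At $x_1$ we also have $a=x_1^2R$, so (7) gives $x_1^{r-2}\sum_kEy_k^2\lesssim B^r$.

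Write $y=y'+y''$, where $y'$ retains the coordinates of modulus at most $\Lambda^2x_2$. Since $R=1$ at $x_2$, (8) gives $E|y''|_r^2\le E|y''|_2^2\lesssim B^2$. Finally,
$$E|y'|_r^r\le(\Lambda^2x_1)^{r-2}\sum_kEy_k^2+\sum_{\substack{x=2^ix_1\le x_2\\ i\ge0}}(2\Lambda^2x)^{r-2}\sum_k\tau_{\Lambda^2x}(y_k)\lesssim B^r,$$
because $\varepsilon\le x_1\le x_2\le\varepsilon^{-2}$, so that the outer sum has $O(\log(2/\varepsilon))$ terms. As $r\ge2$, (c) follows. $\square$

*Proof of Lemma 2.7.* (a) Let $\ell_1,\dots,\ell_\kappa$ be the bootstrap block lengths, the last truncated so that $\sum\ell_l=n$. Let $\xi_l$ be the sum of $g(U_i^*)$ over the $l$th block. Given the data and the lengths, the $\xi_l$ are independent, and their means add up to $\sum_ig(U_i)$. By symmetrization, for any vectors $c_l$ determined by the lengths,
$$E|G_n^*g|_r^2\le\frac4nE\Big|\sum_le_l(\xi_l-c_l)\Big|_r^2.\tag{10}$$
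Take $c_l=\ell_l\int g$. A circular block consists of at most two ordinary stretches of the data. Hence, given the lengths, the mean of $|\xi_l-c_l|_r^2$ is at most $2\ell_l\max_{\ell\le n}E|G_\ell g|_r^2$. Apply Lemma 5.2(c).

(b) By polarization and the Cramér–Wold device it suffices to treat a real centered $g$. Put $S_n=\sum_{i=1}^ng(U_i)$. By Lemma 5.1 the covariances are absolutely summable, so $ES_n^2/n\to\sigma^2$.

Detach adjacent blocks of a fixed length $m$ by means of (2). This changes the characteristic function of $S_n/\sqrt n$ at $v$ by at most $Cv^2\sum_k\min\{k/m,1\}\theta_k$. Letting $n\to\infty$ and then $m\to\infty$ gives $S_n/\sqrt n\to N(0,\sigma^2)$ in law, as in [14]. Consequently $\{S_n^2/n\}$ is uniformly integrable. The same is then true of the family $S_{i,\ell}^2/\ell$, $1\le i,\ell\le n$, $n\ge1$, where $S_{i,\ell}$ is the sum over the circular block of length $\ell$ starting at $i$.

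Given the data and the lengths, $G_n^*g$ has variance $\sum_l(\ell_l/n)v_n(\ell_l)$, where
$$v_n(\ell)=\frac1n\sum_{i=1}^n\frac{S_{i,\ell}^2}\ell-\frac{\ell S_n^2}{n^2}.$$
Truncate $S_{i,\ell}^2/\ell$ at a fixed level $R$. For two blocks that do not wrap around and start more than $2\ell$ apart, Lemma 5.1 bounds the covariance of the truncated variables by $C_R\sum_{k>\ell}\theta_k$. Their average over $i$ therefore has variance at most $C_R(\ell/n+\ell^{1-b})$. By uniform integrability, $E|v_n(\ell)-\sigma^2|$ is bounded, and it tends to zero as $A\to\infty$, uniformly over $A\le\ell\le n/A$.

A new block begins at each position after the first independently with probability $p$. Hence
$$E\kappa\le1+np,\qquad E\sum_l(\ell_l/n)^2=n^{-2}\sum_{i,j\le n}(1-p)^{|i-j|}\le\frac2{np}.$$
By (A2), for fixed $A$ the expected fraction of positions in blocks with length outside $[A,n/A]$ tends to zero. Thus the conditional variance tends to $\sigma^2$ in $L^1$.

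Also $\max_l\ell_l/n\to0$ in probability. The variables $(S_{i,\ell}-\ell S_n/n)^2/\ell$ are uniformly integrable, and the lengths are independent of the data. Therefore the conditional Lindeberg sums tend to zero in $L^1$. Apply Lindeberg's theorem and average over the lengths.

(c) Realize the vectors $Gg$ jointly as a Gaussian family. By (b) and Fatou's lemma, the approximations $\Pi Gg$ belonging to $\zeta$ and $\zeta'$ are at $L^1$-distance at most $\zeta+\zeta'$. They have finite-dimensional ranges, so their limit is tight and Gaussian. The assertion follows from (b) and the triangle inequality for the bounded Lipschitz distance. $\square$

*Proof of Lemma 2.8.* Put $Y_h=|G_n\psi_h|_\infty$ and $Y_h^*=|G_n^*\psi_h|_\infty$. For $t<1$ and $k=\lfloor t/h\rfloor$ we have
$$\rho_{h/2,t}-\rho_{h,t}=\pm\tfrac12\psi_{h/2,2k+1},\qquad|\mathbb I_{[0,t]}-\rho_{h,t}|\le\psi_{h,k}+\psi_{h,k+1}.$$
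By (9), for dyadic $\varepsilon'\le\varepsilon$, and with sums over dyadic $h\in[\varepsilon',\varepsilon]$,
$$|\alpha_n(t)-G_n\rho_{\varepsilon,t}|\le3\sum_hY_h+4\sqrt n\varepsilon',\tag{11}$$
$$|\alpha_n^*(t)-G_n^*\rho_{\varepsilon,t}|\le3\sum_hY_h^*+4Y_{\varepsilon'}+4\sqrt n\varepsilon'.\tag{12}$$
When $t<\varepsilon$, we have $\rho_{\varepsilon,t}=\psi_{\varepsilon,0}$, and the maxima may be restricted to hats supported in $[0,2\varepsilon]$. Call these hats local.

If $\varepsilon\ge\varepsilon_n$, let $\varepsilon'$ be the smallest dyadic number not less than $\varepsilon_n$. By Lemma 2.6(b), the right side of (11) and $G_n\psi_{\varepsilon,0}$ both have $L^2$ norm at most $C\varepsilon^{\gamma'}$. If $t<\varepsilon<\varepsilon_n$, take $\varepsilon'=\varepsilon$. Only two hats then occur, to which Lemma 2.6(a) applies, and $\sqrt n\varepsilon\le\varepsilon^\gamma$. This proves both assertions for $\alpha_n$.

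For a local hat $\psi$ and any $\ell$, we have $|G_\ell\psi|=|\int\alpha_\ell\psi'|\le2\sup_{t<2\varepsilon\wedge1}|\alpha_\ell(t)|$. Thus Lemma 2.7(a) gives
$$\big\|\max_{\rm local}|G_n\psi_{h,k}|\big\|_2\le C\varepsilon^{\gamma'},\qquad\big\|\max_{\rm local}|G_n^*\psi_{h,k}|\big\|_2\le C\varepsilon^{\gamma'}\sqrt{\log(2/h)}.\tag{13}$$
We next show that, for some $c>0$,
$$\|Y_h^*\|_2\le Ch^c\qquad(h\ge1/n).\tag{14}$$
Call a block long if $\ell_l>h^{-1/4}$, and short otherwise. In (10) take $g=\psi_h$, with $c_l=\ell_l\int g$ for long blocks and $c_l=0$ for short ones. By Lemma 5.2(c),
$$EY_h^{*2}\le\frac{C\log(2/h)}n\Big(E\sum_{\rm long}|\xi_l-c_l|_\infty^2+E\max_k\sum_{\rm short}\xi_{lk}^2\Big).$$
By Lemma 2.6(b), applied to its two stretches, a long block contributes at most
$$C\ell_l\big(h^{2\gamma'}+\ell_l^{-\gamma'/(1-\gamma)}\big)\le C\ell_lh^c.$$
For the short blocks,
$$\sum_{\rm short}\xi_{lk}^2\le h^{-1/4}\sum_{i=1}^n\psi_{h,k}(U_i^*)\le nh^{-1/4}\big(h+h^{1/2}(Y_h+Y_h^*)\big).$$
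Since $E(Y_h+Y_h^*)\le C\sqrt{\log(2/h)}$ by (13) with $\varepsilon=1$, (14) follows.

Let $h_n$ be the smallest dyadic number not less than $1/n$. In (12) take $\varepsilon'=\min\{\varepsilon,h_n\}$, so that $\sqrt n\varepsilon'\le\sqrt{2\varepsilon'}$. Part (b) follows from (14) and Lemma 2.6(b). For part (a), use (13) alone if $\varepsilon<h_n$. Otherwise use both (13) and (14), noting that for every $\gamma''<\gamma'$,
$$\sum_{h\le\varepsilon}\min\{\varepsilon^{\gamma'}\sqrt{\log(2/h)},\,h^c\}\le C\varepsilon^{\gamma''}.$$
Since $\gamma'<\gamma$ was arbitrary, (a) follows. $\square$

*Proof of Theorem 2.1*(a). Choose $\nu<\gamma'<\gamma$. Summing Lemma 2.8(a) over dyadic intervals gives
$$E\sup_{0<t<\varepsilon}\frac{|\alpha_n(t)|+|\alpha_n^*(t)|}{w_\nu(t)}\le C\varepsilon^{\gamma'-\nu}\qquad(\varepsilon\le1/2).$$
The same holds near 1, because $\{1-U_i\}$ also satisfies (A1). Approximate the weighted process by zero near the endpoints and by $G_n\rho_{h,t}/w_\nu(t)$, with $h$ small, elsewhere. Do the same for its bootstrap version. Lemmas 2.8(b) and 2.7(c) then give the convergence.

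The process $G$ is the uniform limit in $L^1$ of the step processes $t\mapsto G\rho_{h,t}$. Their largest jump tends to zero by Lemma 2.6(b), so $G$ is continuous. By Lemma 2.8(b), its covariance is $\lim\mathrm{Cov}(\alpha_n(s),\alpha_n(t))$. This limit equals the stated series, whose terms are nonnegative. $\square$

*Proof of Theorems 2.2*(a) *and 2.3*(a). Let $\|f\|_{s,q}\le1$. Let $P_\varepsilon f$ be the combination of the hats $\psi_{\varepsilon,k}$ whose coefficients are the averages of $f$ over their supports. Then $P_\varepsilon f\to f$ in $L^1$, and uniformly if $f$ is continuous. Put $f_1=P_1f$ and $f_\varepsilon=P_\varepsilon f-P_{2\varepsilon}f$ for dyadic $\varepsilon<1$. We have
$$f_\varepsilon=\sum_kd_{\varepsilon,k}\psi_{\varepsilon,k},\qquad|d_\varepsilon|_q\le C\varepsilon^{s-1/q}.\tag{15}$$
Indeed, for $\varepsilon<1$,
$$|d_{\varepsilon,k}|\le\varepsilon^{-2}\iint_{I\times I}|f(u)-f(v)|\,du\,dv,\qquad I=[(k-3)\varepsilon,(k+3)\varepsilon]\cap[0,1].$$
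Jensen's inequality and the bounded overlap of these intervals give (15).

For Theorem 2.2, write
$$f_\varepsilon=\int_0^\infty\sum_k\mathrm{sign}(d_{\varepsilon,k})\,\mathbb I(|d_{\varepsilon,k}|>\lambda)\,\psi_{\varepsilon,k}\,d\lambda.$$
By (15), the number $N(\lambda)$ of nonzero terms vanishes for $\lambda>C\varepsilon^{s-1/q}$. Also $\varepsilon N(\lambda)\le2$, and $\varepsilon N(\lambda)\le C(\varepsilon^s/\lambda)^q$ if $q<\infty$. Lemma 2.6(a) and Minkowski's inequality give
$$\|G_nf_\varepsilon\|_2\le C\varepsilon^{-1/b-\eta}\int_0^\infty(\varepsilon N(\lambda))^{\gamma+1/b}d\lambda\le C\varepsilon^{s-\eta}\log(2/\varepsilon)\max\{\varepsilon^{-1/b},\varepsilon^{\gamma-1/q}\}.$$
For small $\eta$ this is summable over dyadic $\varepsilon$, uniformly in $n$. This proves the variance bound and shows that $\sup_n\|G_n(f-P_\varepsilon f)\|_2\to0$. In particular the variances converge, and Lemma 2.7(a) and (c) give the rest.

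For Theorem 2.3, the threshold does not change if $b$ is replaced by $\min\{b,3\}$ and $q$ by $\min\{q,2\}$. These replacements weaken (A1) and enlarge $\mathcal F$, so assume $b\le3$ and $q\le2$. By (15) and Hölder's inequality,
$$\sup_{f\in\mathcal F}|G_n(f-P_\varepsilon f)|\le C\sum_{h<\varepsilon}h^{s-1/q}|G_n\psi_h|_r,$$
where the sum is over dyadic $h$. The same holds for $G_n^*$. By Lemmas 2.6(c) and 2.7(a), both right sides have $L^2$ norm at most $C\varepsilon^c$. Apply Lemma 2.7(c). $\square$

*Proof of Theorems 2.1*(b), *2.2*(b), *2.3*(b) *and 3.1*(b).

*Step 1: a perturbation.* Let $U=\{U_i\}$ be stationary, associated and finitely dependent, with uniform marginals. Fix a small dyadic $\varepsilon$, a number $\delta\in[2\varepsilon,1]$ and an integer $N\le1/\delta$. Define $\Phi(u,v)$, $v\in\{0,1\}$, as follows. Each cell $[(l-1)\delta,l\delta)$, $1\le l\le N$, is mapped increasingly and affinely onto its initial piece of length $\varepsilon$ if $v=0$, and onto the remaining piece if $v=1$. Outside the cells, $\Phi(u,v)=u$.

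Let $T=\lfloor(N^2\varepsilon\delta^3)^{-1/b}\rfloor$ and $V_i=\zeta_{i+1}\cdots\zeta_{i+T}$. Here the $\zeta_i$ are i.i.d. Bernoulli variables, independent of $U$, whose mean $\pi_0$ satisfies $\pi_0^T=1-\varepsilon/\delta$. For $0\le k<T$,
$$\tfrac14(1-k/T)\,\varepsilon/\delta\le\mathrm{Cov}(V_0,V_k)=\pi_0^{T+k}(1-\pi_0^{T-k})\le\varepsilon/\delta,$$
and the covariance vanishes for $k\ge T$. So the long-run variance of $V$ lies between $T\varepsilon/(4\delta)$ and $2T\varepsilon/\delta$.

Put $U_i'=\Phi(U_i,V_i)$. This sequence is stationary and finitely dependent with uniform marginals, and $\|U_0'-U_0\|_2^2\le2\varepsilon$. It is associated, because $\Phi$ is nondecreasing in both arguments. Since $\int(\Phi(u,1)-\Phi(u,0))\,du=N\delta^2/2$, at every lag $k$ beyond the dependence range of $U$,
$$\mathrm{Cov}(U_0',U_k')=(N\delta^2/2)^2\,\mathrm{Cov}(V_0,V_k)\le T^{-b}\mathbb I(k<T)\le k^{-b}.\tag{16}$$
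At the finitely many other lags the covariance changes by $o(1)$ as $\varepsilon\to0$.

Let $\phi_l$ be the symmetric tent of height 1 on the initial piece of the $l$th cell. We use two choices of parameters and test functions:

(M1) $N=1$, with $\delta=1$ if $b\ge3$ and $\delta=2\varepsilon$ if $b<3$, and $f^\varepsilon=\varepsilon^{-\gamma}\psi_{\varepsilon,0}$;

(M2) $\delta=2\varepsilon$, $N=1/\delta$, and $f^\varepsilon=\varepsilon^{1/b}\sum_l\phi_l$.

In both cases $T\to\infty$ and $\|f^\varepsilon\|_{L^2}\to0$. Write $\sigma_U^2(g)$ for the long-run variance of $g(U_i)$. There is a constant $c_0>0$, depending only on $b$, such that for fixed Lipschitz $g$ and fixed $\lambda$,
$$\liminf_{\varepsilon\to0}\sigma_{U'}^2(g+\lambda f^\varepsilon)\ge\sigma_U^2(g)+c_0\lambda^2.\tag{17}$$
To see this, put $h=g+\lambda f^\varepsilon$ and $S=\sum_{i\le n}h(U_i')$. By independence,
$$\mathrm{Var}\,S\ge\mathrm{Var}\,E(S|U)+\mathrm{Var}\,E(S|V).$$
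The function $u\mapsto Eh(\Phi(u,V_0))$ tends to $g$ in $L^2$, and $\sigma_U$ is continuous on $L^2$ by finite dependence. This yields the first term of (17).

Next, $E(S|V)$ is an affine function of $\sum V_i$ with slope $\int[h(\Phi(u,1))-h(\Phi(u,0))]\,du$. The contribution of $g$ to the slope is $O(N\delta^2)$, which is negligible since $(N\delta^2)^2T\varepsilon/\delta\le T^{1-b}\to0$. The slope for $f^\varepsilon$ is $-\varepsilon^{-\gamma}\delta/2$ in (M1) and $-\varepsilon^{1/b}/2$ in (M2). In both cases its square times $T\varepsilon/\delta$ is bounded away from zero. This proves (17).

*Step 2: iteration.* Fix one of the two models. Start with an i.i.d. uniform sequence $U^{(0)}$, and obtain $U^{(j)}$ from $U^{(j-1)}$ by Step 1 with $\varepsilon=\epsilon_j$. Put
$$f_j=f^{\epsilon_j},\qquad g_0(u)=1-u,\qquad g_j=g_{j-1}+j^{-1/2}f_j,\qquad\sigma_j=\sigma_{U^{(j)}}.$$
We choose $\epsilon_j\downarrow0$ and $n_j\uparrow\infty$ alternately. By (16) and (17), all sufficiently small $\epsilon_j$ satisfy
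$$\mathrm{Cov}(U_0^{(j)},U_k^{(j)})\le(2-2^{-j})k^{-b}\quad(k\ge1),$$
$$\sigma_j^2(f_j)\ge c_0/2,\qquad\sigma_j^2(g_j)\ge\sigma_{j-1}^2(g_{j-1})+c_0/(2j).$$
In particular $\sigma_j(g_j)\to\infty$. By the central limit theorem for finitely dependent sequences, choose $n_j$ so that, for the sequence $U^{(j)}$, $P(|G_{n_j}h|>\sigma_j(h)/2)>1/2$ for both $h=f_j$ and $h=g_j$.

Take the later $\epsilon_i$ so small that $U_k=\lim U_k^{(i)}$ and $f=\lim g_i$ exist in $L^2$. Require also that $G_{n_j}f_j$ and $G_{n_j}f$, computed from $U$, are within $1/j$ in $L^2$ of $G_{n_j}f_j$ and $G_{n_j}g_j$, computed from $U^{(j)}$. This is possible because $f_j$ and $g_j$ are Lipschitz and each $\epsilon_i$ is subject to finitely many restrictions. The limit $U$ is stationary, uniform and associated, with $\theta_k\le2k^{-b}$. For large $j$,
$$P(|G_{n_j}f_j|>c)\ge\tfrac14,\qquad P(|G_{n_j}f|>\sigma_j(g_j)/4)\ge\tfrac14.\tag{18}$$
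Thus $\{G_nf\}$ is not tight.

*Step 3: Theorems 2.2*(b) *and 3.1*(b). Use (M1) if $s\le1/q-\gamma$, and (M2) if $s\le1/b$. Then
$$\|f_j\|_{L^q}\le\epsilon_j^s,\qquad\|f_j(\cdot+h)-f_j\|_{L^q[0,1-h]}\le C\epsilon_j^s\min\{1,h/\epsilon_j\}.\tag{19}$$
Since $0<s<1$ and the $\epsilon_j$ are distinct dyadic numbers, summation gives $\|f\|_{s,q}<\infty$. This proves Theorem 2.2(b).

For $b>2$ use (M1), requiring also $\epsilon_j^{-\gamma}\ge4\epsilon_{j-1}^{-\gamma}$. Then $f$ is nonnegative, continuous and strictly decreasing on $(0,1]$, and $f\le1+2j^{-1/2}\epsilon_j^{-\gamma}$ on $(\epsilon_{j+1},\epsilon_j]$. Since $\gamma<1/2$,
$$\int f^{1/\gamma}\le C+C\sum_jj^{-1/(2\gamma)}<\infty.$$
The sequence $X_i=f(U_i)$ is associated and has $F(X_i)=1-U_i$. It therefore proves Theorem 3.1(b).

*Step 4: Theorem 2.1*(b). Multiplication by a bounded function preserves weak convergence, so it suffices to take $\nu=\gamma$. The paths of $\alpha_n/w_\gamma$ lie in the closed subspace of functions vanishing at $0+$. If there were a tight weak limit, the portmanteau theorem would give, for every $c>0$,
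$$\lim_{\varepsilon\to0}\limsup_nP\Big(\sup_{0<t\le\varepsilon}|\alpha_n(t)|/w_\gamma(t)\ge c\Big)=0.$$
In (M1), however,
$$|G_nf_j|=\epsilon_j^{-\gamma-1}\Big|\int_0^{\epsilon_j}\alpha_n(t)\,dt\Big|\le\sup_{0<t\le\epsilon_j}|\alpha_n(t)|/w_\gamma(t).$$
This contradicts (18).

*Step 5: Theorem 2.3*(b). Suppose first that $s\le1/q$, so that $s<1$. The functions $\sum_{j=1}^J(1-2^j|\cdot-u|)_+$ have bounded $\|\cdot\|_{s,q}$ norms, by the summation used after (19). They are nonnegative, have bounded integrals, and equal $J$ at $u$. Taking $u=U_1$ shows that $G_n$ is unbounded on $\mathcal F$.

In the other cases, the argument of Step 4 shows that a tight weak limit would imply, for every $c>0$,
$$\lim_{\zeta\to0}\limsup_nP\big(\sup\{|G_nf|:f\in\mathcal F,\ \|f\|_\infty\le\zeta\}\ge c\big)=0.\tag{20}$$
If $1/q<s\le1/q-\gamma$, then $\gamma<0$. In (M1) we then have $\|f_j\|_\infty\to0$, and a fixed multiple of $f_j$ belongs to $\mathcal F$ by (19). So (18) contradicts (20).

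If $s\le3/(2b)$, use the cells of (M2), but drive them by independent copies of $V$, and take $T=\lfloor(N\varepsilon\delta^3)^{-1/b}\rfloor$. The factor $N^2$ in (16) becomes $N$, so the bound $k^{-b}$ remains valid. Conditioning on the copies of $V$ gives
$$\sigma_{U'}^2(\phi_l)\ge c\varepsilon^2T\ge c\varepsilon^{2-3/b}.$$
Let $Y$ be the sum of the absolute values of the coordinates of the Gaussian limit of $(G_n\phi_l)_l$. Then $EY\ge c\varepsilon^{-3/(2b)}$ and $EY^2\le(\pi/2)(EY)^2$. The Paley–Zygmund inequality gives $P(Y>EY/2)\ge1/(2\pi)$. Iterating as in Step 2, we obtain a sequence satisfying (A1) for which the tents of stage $j$ satisfy
$$P\Big(\sum_l|G_{n_j}\phi_l|>c\epsilon_j^{-3/(2b)}\Big)\ge\tfrac18.$$
For a fixed small $c'$, all the functions $c'\epsilon_j^s\sum_l\pm\phi_l$ belong to $\mathcal F$, and their supremum norms tend to zero. This contradicts (20).

If $s\le1/2$, the same argument applies directly to an i.i.d. sequence, for which $\mathrm{Var}\,\phi_l(U_0)\ge c\varepsilon$ and $EY\ge c\varepsilon^{-1/2}$. $\square$

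*Proof of Theorems 3.1*(a) *and 3.2.* Choose $1/\mu<\nu<\gamma$. By Markov's inequality, $\int w_\nu(F(y))\,dy<\infty$. The two normalized means equal $-\int\alpha_n(F(y))\,dy$ and $-\int\alpha_n^*(F(y))\,dy$. They are therefore obtained from the weighted processes by one bounded linear functional, and Theorem 3.1(a) follows from Theorem 2.1(a).

For Theorem 3.2 write $t=1-F(x)$. By Hölder's inequality, $M_F(x)\le Ct^{-1/\mu}$. Hence
$$(\mathcal L\alpha)(x):=M_F(x)\alpha(F(x))-\int_x^\infty\alpha(F(y))\,dy$$
is a bounded linear function of $\alpha/w_\nu$ with values in $\ell^\infty[0,T_F)$, where $\alpha(0)=\alpha(1)=0$. A direct calculation gives
$$Z_n=\mathcal L\alpha_n,\qquad Z_n^*=\mathcal L\alpha_n^*+(M_n-M_F)\,\alpha_n^*\circ F.$$
It remains to show that the last term tends to zero uniformly, in probability. Fix $\beta$ with $1/(2-2/\mu)<\beta<1/(2-2\nu)$. Both $\alpha_n(F(x))$ and $\alpha_n^*(F(x))$ are $O_P(1)t^\nu$, uniformly in $x$.

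For $t\ge n^{-\beta}$ we have $n^{-1/2}t^{\nu-1}\to0$ uniformly. Thus $(1-F_n(x))/t\to1$ uniformly in probability, and $|M_n-M_F|=O_P(1)n^{-1/2}/t$. The term in question is $O_P(1)n^{-1/2}t^{\nu-1}=o_P(1)$.

For $t<n^{-\beta}$ we have $M_F(x)|\alpha_n^*(F(x))|=O_P(1)t^{\nu-1/\mu}=o_P(1)$. Let $R_n$ be the largest number of times that any index is resampled. Given the lengths, each such multiplicity is a sum of independent Bernoulli variables with total mean 1. Lemma 5.2(a) therefore gives $R_n=O_P(\log n)$. Since $|\alpha_n^*(F(x))|\le R_n\sqrt n(1-F_n(x))$,
$$M_n(x)|\alpha_n^*(F(x))|\le\frac{R_n}{\sqrt n}\sum_{i=1}^nX_i\mathbb I(U_i>1-n^{-\beta})=O_P\big(n^{1/2-\beta(1-1/\mu)}\log n\big)=o_P(1).$$
This proves the convergence. Finally, $Z_n(0)=\sqrt n(\bar X_n-EX_0)$ a.s., so the last assertion follows from Theorem 3.1(b). $\square$

## 5. Appendix

We have used that association is preserved under independent unions, coordinatewise nondecreasing maps, a simultaneous change of all signs, and limits in law [1, 6]. The following inequalities are also known.

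**Lemma 5.1** ([1], Theorem 1.5.3). *Let $\{U_i\}$ be associated and square integrable, and let $I,I'$ be finite sets. If $\varphi$ and $\tilde\varphi$ are Lipschitz in each coordinate, with constants $\lambda$ and $\tilde\lambda$, then*
$$|\mathrm{Cov}(\varphi(U_i,i\in I),\tilde\varphi(U_j,j\in I'))|\le\lambda\tilde\lambda\sum_{i\in I,\,j\in I'}\mathrm{Cov}(U_i,U_j).$$

**Lemma 5.2** (see [7, 11, 17]). (a) (Chernoff) *If $W$ is a sum of independent variables with values in $[0,t]$, then $P(W\ge x)\le(eEW/x)^{x/t}$ for $x>0$.*

(b) (Rosenthal) *If $W$ is a sum of independent centered variables bounded in modulus by $t$, and $EW^2\le t^2$, then $E|W|^d\le C_dt^d$ for $d\ge2$.*

(c) *For vectors $x_l\in\mathbb R^d$, independent random signs $e_l$, and $2\le r<\infty$,*
$$E\Big|\sum_le_lx_l\Big|_r^2\le C_r\sum_l|x_l|_r^2,\qquad E\Big|\sum_le_lx_l\Big|_\infty^2\le C\log(2d)\max_k\sum_lx_{lk}^2.$$
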